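\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\A{\mathbf A}
\def\X{\mathbf X}
\def\W{\mathbf W}
\def\U{\mathbf U}
\def\V{\mathbf V}
\def\K{\mathbf K}
\def\I{\mathbf I}
\def\bS{\mathbf S}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\tg{\tilde\gamma}

\begin{document}

\title{\Large\bf The Branch Separation Needed to Learn\\
1-Dimensional Submanifolds for Inference on\\ Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the latent positions of a random dot product graph lie on an unknown curve, $m$ auxiliary vertices can be used to learn arc length and then to test hypotheses about Fr\'echet means. Existing guarantees require the branches of the curve to be farther apart than the error in an estimated latent position, which has order at least $m^{-1/2}$. We determine how far this requirement can be relaxed. Suppose that the latent dimension is at least three, that the curve has bounded curvature and isolated ends, that the sampling density is a Lipschitz function of position, and that at most $q$ branches come close together. Then the critical branch separation is, up to a constant factor,
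\[
\left(\log m/m^{q+1}\right)^{2/(4q+1)}.
\]
For two branches this is $m^{-2/3}(\log m)^{2/9}$. Below the threshold, a test that knows the curve can have power tending to one while no test that must learn the curve has worst-case power above its level. Above it, a method of local moments learns arc length and matches the test that knows the curve, although the branches may be much closer than the noise level. For densities that are merely bounded above and below, the critical separation is $m^{-1/2-\Theta(1/q)}$, and it is strictly larger than in the Lipschitz case when $q\geq4$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Inference about a network can profit from geometric structure in the model that generated it. In a random dot product graph \cite{YS,survey}, that structure belongs to the set of latent positions. Athreya and collaborators \cite{LSM} considered positions that lie on a curve. Trosset, Gao, Tang, and Priebe \cite{TGTP} took the curve to be unknown and learned it by applying Isomap \cite{isomap} to the estimated positions of $m$ auxiliary vertices. For each fixed curve, they showed that the power of the resulting test about Fr\'echet means approaches the power of a test that knows the curve. Trosset and Priebe \cite{TP} recently extended this conclusion to higher-dimensional manifolds and general decision problems.

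How large $m$ must be depends on the {\em minimum branch separation}\/ $s_0$ of \cite{BSLT}, which measures how nearly the curve intersects itself. Both \cite{TGTP} and \cite{TP} enclose the estimated positions in a tube that does not overlap itself. Latent positions cannot be estimated to better than order $m^{-1/2}$ \cite{YL}, so such arguments need $s_0$ to have at least that order. We ask what separation is needed by the best possible procedure.

The answer depends on the number $q$ of branches that can come close together. For Lipschitz sampling densities the critical separation is
\begin{equation}
\rho_m(q)=\left(\frac{\log m}{m^{q+1}}\right)^{2/(4q+1)}
=m^{-\frac12-\frac{3}{8q+2}}\,(\log m)^{\frac{2}{4q+1}}.
\label{eq:rho}
\end{equation}
Our lower and upper bounds agree up to a constant factor. For $q=2$, the number of auxiliary vertices needed is therefore of order $s_0^{-3/2}\log^{1/3}(1/s_0)$, whereas a tube argument needs at least $s_0^{-2}$. The lower bound hides a short twist in a bundle of $q$ branches. The twist barely moves the curve, but it changes the order in which distant parts of the curve are visited. The upper bound estimates the product of the distances from a line to all nearby branches, without assigning vertices to branches.

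Minimax theory for geodesic distance \cite{AC,ABL} assumes that the reach is bounded below, which excludes the present difficulty. Lo and Khoo \cite{LK} used moments to recover piecewise linear curves in large noise, and Aragam and Yang \cite{AY} observed that label switching obstructs uniform estimation of mixed regression curves. Our methods owe most to the theory of finite mixtures. Moment matching and Gauss quadrature are standard there \cite{HK,WY}. Hundrieser, Manole, Litskevich, and Munk \cite{HMLM} used elementary symmetric polynomials to estimate $q$ equally weighted atoms at the optimal rate, which is the problem posed by one cross-section of a bundle. Here the atoms move, their number is unknown, other branches may cut across the bundle, and only a graph is observed. We also borrow out-of-sample embedding \cite{oos} and the device of evaluating a Taylor polynomial at independent replicates \cite{KL}. We know of no earlier determination of the branch separation needed to learn arc length from noisy data.

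Sections~\ref{rdpg} and~\ref{tests} specify the model and the tests. Section~\ref{lower} constructs curves that cannot be distinguished, and Section~\ref{upper} constructs the matching estimator. Section~\ref{power} draws the consequences for power. Section~\ref{rough} removes the Lipschitz assumption, and Section~\ref{discuss} records what remains open.

\section{Random Dot Product Graphs on Curves}
\label{rdpg}

Let $\X$ have rows $X_1,\ldots,X_n\in\Re^k$. The adjacency matrix $\A$ of a {\em random dot product graph}\/ is symmetric with zero diagonal, and given $\X$ its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $X_i^\top X_j$. Its {\em adjacency spectral embedding}\/ (ASE) is $\hat\X=\U\bS$, where the diagonal matrix $\bS^2$ contains the $k$ largest eigenvalues of $\A$ and $\U$ contains orthonormal eigenvectors.

Fix $k\geq3$, $q\geq2$, and $B\geq10$. Let $\gamma:[0,L]\to\Re^k$ be twice continuously differentiable, with $\|\dot\gamma\|=1$ and $\|\ddot\gamma\|\leq B$. We say that $\gamma(t)$ and $\gamma(u)$ lie on {\em different branches}\/ if $|t-u|\geq1/B$. For points on the same branch, Taylor's theorem gives $|t-u|\leq2\|\gamma(t)-\gamma(u)\|$. Hence lying on the same branch is an equivalence relation within any ball of radius $B^{-2}$, and we may count the branches that meet such a ball.

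\begin{defn}[curve class]
Let $F$ be the distribution of $\gamma(t)$ when $t$ has density $\nu$. We write $F\in\cC(s_0)$ if the following hold.
\begin{enumerate}
\item[\rm(C1)] Points on different branches are at least $s_0$ apart.
\item[\rm(C2)] Every ball of radius $B^{-2}$ meets at most $q$ branches. The two such balls centered at the ends of the curve each meet only one.
\item[\rm(C3)] $\nu=f\circ\gamma$ for a $B$-Lipschitz function $f:\Re^k\to[1/B,B]$.
\item[\rm(C4)] Inner products of points of the curve lie in $[1/B,1-1/B]$, and the eigenvalues of $E_FXX^\top$ are at least $1/B$.
\end{enumerate}
\end{defn}

Condition (C3) includes uniform sampling and implies $1/B\leq L\leq B$. Neither $\gamma$ nor $f$ is known. The graph has $m$ auxiliary vertices, with positions drawn independently from $F$, and a fixed number of community vertices, whose positions also lie on the curve and are independent of the auxiliary positions.

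\subparagraph{Example 1}
Take two parallel segments in $\Re^3$ at distance $2\beta$. Join their right ends by a wide loop and let their left ends spread apart. Now give the pair a half twist within an interval of length $\beta^{1/2}$. The curvature remains bounded, the separation remains of order $\beta$, and no point moves farther than $2\beta$. Nevertheless, the loop is now traversed in the opposite direction.
\hfill$\Box$

\bigskip

Throughout, $\sigma=m^{-1/2}$ and $\delta=\sigma\log m$. Constants $c,C$ and those implicit in $O(\cdot)$ depend only on $k,q,B$, and $m$ is sufficiently large. We write $x\ll y$ if $x/y\to0$. An event holds {\em with high probability}\/ if its probability tends to one uniformly over the class and over the community positions. The next lemma is standard. We include its proof because we need this uniformity.

\begin{lemma}
\label{lm:ase}
Consider the subgraph on a prescribed set of at least $cm$ vertices, with latent position matrix $\X$ and ASE $\U\bS$. Put $\V=\U\bS^{-1}$ and $\W=\V^\top\X$. With high probability, $\|\V\|\leq C\sigma$, $\W\W^\top=\I+O(\sigma)$, and an orthogonal transformation brings every row of the ASE within $\delta$ of its latent position.
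\end{lemma}

\subparagraph{Proof}
An $n$-vertex graph with independent edges satisfies $\|\A-E\A\|\leq Cn^{1/2}$ with probability at least $1-1/n$ \cite[Theorem 5.2]{LR}. Thus $\|\A-\X\X^\top\|\leq Cm^{1/2}$. By (C4), the law of large numbers, and Weyl's inequality, the diagonal entries of $\bS^2$ are at least $cm$. This bounds $\V$, and $\W\W^\top-\I=\V^\top(\X\X^\top-\A)\V=O(\sigma)$.

Let $\Pi$ project onto the columns of $\X$. Then
\[
(\I-\Pi)\V=(\I-\Pi)(\A-\X\X^\top)\U\bS^{-3}=O(1/m).
\]
If $A_i$ is column $i$ of $\A$, it follows that $\hat X_i=\V^\top A_i=\W(\X^\top\X)^{-1}\X^\top A_i+O(\sigma)$. By Hoeffding's inequality this is $\W X_i+O(\sigma\sqrt{\log m})$ for all $i$. Finally, $\W$ is within $O(\sigma)$ of an orthogonal matrix.
\hfill$\Box$

\section{Two-Sample Tests}
\label{tests}

Two communities of fixed sizes $s_1$ and $s_2$ have positions $\gamma(t_i)$ drawn independently from distributions $\mu_1$ and $\mu_2$ on the curve. The null hypothesis is that $\mu_1$ and $\mu_2$ have the same Fr\'echet mean, i.e., the same mean arc length coordinate. If the coordinates were observed, one could use
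\[
T^*=\left|\frac1{s_1}\sum_{i=1}^{s_1}t_i-\frac1{s_2}\sum_{i=s_1+1}^{s_1+s_2}t_i\right|.
\]
The benchmark of \cite{TGTP} is given the curve and the aligning rotation. It projects each rotated $\hat X_i$ onto the curve and substitutes the resulting coordinate for $t_i$. We denote this statistic, with Euclidean projection, by $T_1$.

Even the benchmark may choose the wrong branch for a vertex that lies where branches nearly touch. To isolate the cost of learning the curve, we place the communities elsewhere.

\begin{defn}[clear point]
A point of the curve is {\em clear}\/ if no point on a different branch lies within distance $10\delta$ of it.
\end{defn}

If the community positions are clear, then Lemma~\ref{lm:ase} shows that, with high probability,
\begin{equation}
T_1=T^*+O(\delta).
\label{eq:oracle}
\end{equation}
The auxiliary positions need not be clear, and the path from one community to the other may pass through long stretches that contain no clear point.

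\section{Lower Bound Analysis}
\label{lower}

\subsection{Manifold Structure}
\label{braids}

\begin{defn}[braid]
A {\em braid}\/ consists of $q$ smooth paths $z_j:[0,1]\to\mathbb C$, distinct at each time, and smooth positive weights $w_j$ that sum to one. All are constant near $0$ and $1$. Its {\em cross-sections}\/ $G_\tau$, which put mass $w_j(\tau)$ at $z_j(\tau)$, must satisfy $G_0=G_1$, so the braid permutes the atoms of $G_0$. Two braids {\em agree to order $p$}\/ if $G_0=G_0'$ and $\int P\,dG_\tau=\int P\,dG'_\tau$ for every $\tau$ and every polynomial $P$ on $\mathbb C=\Re^2$ of degree less than $p$.
\end{defn}

Fix two such braids, the first of which induces the identity permutation. We build curves inside the ball of radius $1/10$ about $(1/2,0,\ldots,0)$, where inner products lie in $[0.14,0.36]$. Write the first three coordinates as $(u,z)\in\Re\times\mathbb C$. For small $\beta>0$, place $N=\lfloor0.02\beta^{-1/2}\rfloor$ nonoverlapping cells $[u_l,u_l+\beta^{1/2}]$ in $[0.49,0.51]$. Over each cell, the curve $\gamma_0$ consists of the $q$ strands
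\[
u\mapsto\left(u,\;\beta z_j\left((u-u_l)/\beta^{1/2}\right),\;0,\ldots,0\right)
\]
of the first braid. Over the rest of $[0.49,0.51]$ the strands are straight. We call this part of the curve its {\em core}. For $l=1,\ldots,N$, the curve $\gamma_l$ uses the second braid in cell $l$ and the first in all other cells.

Over $[0.48,0.49]$ and $[0.51,0.52]$, let the strands fan out by smoothly increasing the scale factor from $\beta$ to a small constant. They terminate in $q$ left ports and $q$ right ports that do not depend on $\beta$ or $l$. Attach fixed, disjoint, smooth {\em outer arcs}\/ that leave the ports axially, otherwise avoid the cylinder containing the strands, and span $\Re^k$. Since $k\geq3$, any pattern of connections can be realized. We require the following property.

\begin{enumerate}
\item[(W)] Each $\gamma_l$ is a single arc with its ends on the outer arcs. Three fixed disjoint closed subarcs $I_1,I_2,I_3$, interior to the outer arcs, are met in the order $I_1,I_2,I_3$ by $\gamma_0$ and in the order $I_1,I_3,I_2$ by every other $\gamma_l$.
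\end{enumerate}

Let $F_l$ have density with respect to arc length proportional to the strand's weight on each strand and to $1/q$ on the outer arcs.

In the core, the strands have slopes $O(\beta^{1/2})$ and bounded second derivatives. Over all of $[0.48,0.52]$, they are graphs of bounded slope whose cross-sections are separated by $c\beta$. Distinct strands are therefore at distance at least $c'\beta$. A small ball meets each strand in at most one branch, and the outer arcs are fixed. Consequently, for all sufficiently large $B$, each $F_l$ satisfies (C2), (C4), and (C1) with $s_0=c'\beta$, and has density in $[1/B,B]$. If all weights equal $1/q$, then $F_l$ is uniform and (C3) holds as well.

\subparagraph{Example 1 (continued)}
The half twist generalizes to every $q$. Index the strands modulo $q$, give them equal weights, and put
\[
z_j(\tau)=e^{2\pi\mathrm{i}j/q},\qquad z'_j(\tau)=e^{2\pi\mathrm{i}(j+\psi(\tau))/q},
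\]
where $\psi$ is smooth, equals $0$ near $0$, and equals $1$ near $1$. If $j_1+j_2<q$, the average of $z^{j_1}\bar z^{j_2}$ over any rotation of this polygon is $1$ when $j_1=j_2$ and $0$ otherwise. Thus the braids agree to order $q$. The second connects left port $j$ to right port $j+1$.

To obtain (W) for odd $q$, let the outer arc $O_j$ join right port $j$ to left port $j+1$, and cut a piece out of $O_0$. Starting from the cut, $\gamma_0$ visits $O_1,O_2,O_3,\ldots$ and $\gamma_l$ visits $O_2,O_4,O_6,\ldots$. Each visits every arc. Take $I_1$ in the initial piece of $O_0$, $I_2\subset O_1$, and $I_3\subset O_2$.

For even $q$, let $O_j$ join right ports $j$ and $j+q/2$, for $0\leq j<q/2$. Join left port $j+q/2$ to left port $j+1$ for $0\leq j\leq q/2-2$, and attach tails to left ports $0$ and $q-1$. The twist preserves antipodal pairs, so every $\gamma_l$ is a single arc, and it reverses the direction in which $O_0$ is traversed. Take $I_1$ in the first tail and $I_2,I_3\subset O_0$.
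\hfill$\Box$

\subsection{Probability Structure}

Let $P_l$ be the distribution of $\A$ when the auxiliary positions are drawn from $F_l$ and the community positions are drawn from distributions on the outer arcs that do not depend on $l$. Notice that $\rho=\rho_m(p)$ solves
\begin{equation}
m\rho^{1/2}\,(m\rho^2)^p=\log m.
\label{eq:balance}
\end{equation}

\begin{theorem}
\label{thm:lower}
Suppose that the braids agree to order $p\geq2$. If $\beta=c_1\rho_m(p)$ for a sufficiently small constant $c_1>0$, then the total variation distance between $P_0$ and $N^{-1}\sum_{l=1}^NP_l$ tends to zero.
\end{theorem}

\subparagraph{Proof}
We have $m\beta^2\to0$. We first make two modifications, each of which changes every $P_l$ by $o(1)$ in total variation.

In the core, replace arc length by $du$ in the definition of $F_l$ and renormalize. The density changes by a factor $1+O(\beta)$, so the squared Hellinger distance between the samples of size $m$ is $O(m\beta^2)$. Next, two core vertices are adjacent with probability $u_iu_j+O(\beta^2)$. Replace this probability by $u_iu_j$. The Kullback--Leibler divergence incurred is $O(m^2\beta^4)$.

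Now reveal which vertices lie in the core, their coordinates $u_i$, and the positions of all other vertices. These variables have the same distribution for every $l$, as do the edges within the core and the edges within its complement. What remains is one row of edges from each core vertex to the complement, and these rows are conditionally independent.

Consider a vertex in cell $l$. Its transverse position is $\beta z$, where $z\sim G$ under $P_0$ and $z\sim G'$ under $P_l$. The measures $G$ and $G'$ have a common mean $z_*$. Let $Q$ be the distribution of the row when $z=z_*$, with success probabilities $p_j$. Let $x_j$ be the $\mathbb C$-component of the position of vertex $j$. The likelihood ratio at $z$ with respect to $Q$ is
\[
L_z=\prod_j(1+\xi_j),\qquad
\xi_j=\beta\langle z-z_*,x_j\rangle\frac{A_{ij}-p_j}{p_j(1-p_j)}.
\]
Write $L_G=\int L_z\,dG(z)$. Since $\xi_j=O(\beta)$ and $\int\xi_j\,dG=0$, Jensen's inequality and $\log(1+\xi)\geq\xi-\xi^2$ give $L_G\geq\exp(-Cm\beta^2)\geq1/2$. Moreover,
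\[
E_QL_zL_{z'}=\prod_j\left(1+\beta^2\,
\frac{\langle z-z_*,x_j\rangle\langle z'-z_*,x_j\rangle}{p_j(1-p_j)}\right).
\]
Expand this product. The terms with $r$ nonconstant factors are polynomials of degree $r$ in $z$, and their total magnitude is at most $(Cm\beta^2)^r/r!$. Integration against $G'-G$ removes those with $r<p$. The $\chi^2$ divergence between the two distributions of the row is therefore
\[
E_Q\frac{(L_{G'}-L_G)^2}{L_G}\leq2E_Q(L_{G'}-L_G)^2\leq C(m\beta^2)^p.
\]

Let $R_l$ be the likelihood ratio of model $l$ to model $0$ for the augmented data. Different cells contain different vertices, so $E_0R_lR_{l'}=1$ if $l\neq l'$. Each auxiliary vertex falls in cell $l$ with probability $O(\beta^{1/2})$. By (\ref{eq:balance}),
\[
E_0R_l^2\leq\left(1+C\beta^{1/2}(m\beta^2)^p\right)^m
\leq\exp\left(Cc_1^{2p+1/2}\log m\right)\leq m^{1/8}
\]
if $c_1$ is small. As $N\geq cm^{1/4}$, we conclude that $E_0(N^{-1}\sum_lR_l-1)^2\leq m^{1/8}/N\to0$.
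\hfill$\Box$

\section{Convergence Analysis}
\label{upper}

We now show that the polygon of Example~1 is least favorable. Set $\rho=\rho_m(q)$, $h=\rho^{1/2}$, and $\omega=m^{-1/2+a}$ with $a=1/(20q^2)$. Then $h\geq m^{-1/3}$, and (\ref{eq:rho}) gives
\begin{equation}
\rho\ll\sigma\ll\delta\ll\omega\ll h,\qquad
(\omega/\rho)^q\,\omega\to0,\qquad
(\omega/\sigma)^q\ll\sigma/\rho.
\label{eq:scales}
\end{equation}

\subsection{Graph Structure}
\label{graph}

We first extract several independent estimates of each latent position. Let $J=\lceil1/a\rceil$. Reserve $J+2$ disjoint {\em reference sets}\/ of $\lfloor m/(2J+4)\rfloor$ auxiliary vertices each, indexed by $l\in\{*,0,\ldots,J\}$. Embed each set separately, and let $\V_l$ and $\W_l$ be as in Lemma~\ref{lm:ase}. Let $\A_{l*}$ be the block of $\A$ between sets $l$ and $*$, and let $A_{li}$ be the vector of edges from set $l$ to a nonreference vertex $i$. For $l=0,\ldots,J$, put
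\[
\K_l=\V_l^\top\A_{l*}\V_*,\qquad Y_i^l=\K_l^{-1}\V_l^\top A_{li}.
\]

Given the positions and the separate embeddings, $\K_l$ has mean $\W_l\W_*^\top$ and its entries have variance $O(\sigma^4)$. By Chebyshev's inequality, with high probability,
\[
\K_l^{-1}\W_l=\W+O(\sigma\delta),\qquad\|\W\W^\top-\I\|\leq C_0\sigma,
\]
where $\W=(\W_*^\top)^{-1}$. We henceforth condition on reference positions, and on edges among reference vertices, for which these bounds hold.

Write $x_i=\W X_i$ and $e_i^l=Y_i^l-x_i$. Given the positions, the errors $e_i^l$ are independent, have means $O(\sigma\delta)$, and are sub-Gaussian at scale $C\sigma$ by Hoeffding's inequality. Each exceeds $\delta$ in norm with probability at most $\exp(-c\log^2m)$. For the analysis, replace any such error by zero. With high probability nothing changes, so we may assume that, given the positions,
\begin{equation}
\|e_i^l\|\leq\delta,\qquad\|Ee_i^l\|\leq C\sigma\delta,\qquad
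E\|e_i^l\|^j\leq C\sigma^j\quad(j\leq2q).
\label{eq:errors}
\end{equation}

\begin{defn}[candidate]
A {\em candidate}\/ is the image of a member of $\cC(s_0)$ under a matrix $\W$ with $\|\W\W^\top-\I\|\leq C_0\sigma$, reparametrized by arc length. Its branches and clear points are the images of the original ones.
\end{defn}

For the rest of this section, $F$ and $\gamma$ denote the {\em true candidate}, from which the auxiliary $x_i$ are drawn. Passing to it changes arc lengths by $O(\sigma)$. Every candidate has curvature at most $2B$ and density $f\circ\gamma+O(\sigma)$, where $f$ is Lipschitz with values in $[1/B,B]$. Points on the same branch satisfy
\begin{equation}
|t-u|\leq3\|\gamma(t)-\gamma(u)\|.
\label{eq:chord}
\end{equation}
In particular, (\ref{eq:chord}) holds if the points are less than $s_0/2$ apart, or if one is an end and the other is within distance $c$ of it.

For a smooth function $g$ and a nonreference auxiliary vertex, whose index we suppress, define
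\[
\hat g=\sum_{l=0}^J\frac1{l!}\,D^lg(Y^0)\left[Y^1-Y^0,\ldots,Y^l-Y^0\right].
\]

\begin{lemma}
\label{lm:debias}
If $g$ is supported in a ball of radius $C\omega$ and $\|D^lg\|\leq\kappa\omega^{-l}$ for $0\leq l\leq J+1$, then $E\hat g=\int g\,dF+O(\kappa\sigma\omega)$.
\end{lemma}

\subparagraph{Proof}
Condition on $x$ and $Y^0$. By independence and multilinearity, taking expectations replaces each $Y^l$, $l\geq1$, by $x+O(\sigma\delta)$. Up to $O(\kappa\sigma)$, the result is the Taylor polynomial of $g$ at $Y^0$, evaluated at $x$. Its remainder is $O(\kappa(\delta/\omega)^{J+1})=O(\kappa\sigma)$. Both $\hat g$ and $g(x)$ vanish unless $x$ is within $\delta$ of the support of $g$, an event of probability $O(\omega)$.
\hfill$\Box$

\subsection{Manifold Structure}

We will repeatedly use an elementary fact.

\begin{lemma}
\label{lm:affine}
Let $\lambda$ be a vector-valued affine function on an interval of length $\ell$, with $\max\|\lambda\|=d>0$. For $\epsilon\leq1/2$, the set $\{\|\lambda\|\leq\epsilon d\}$ is an interval of length at most $4\epsilon\ell$.
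\end{lemma}

\subparagraph{Proof}
The set is convex. If it is nonempty, then $\|\lambda'\|\geq d/(2\ell)$, and its length is at most $2\epsilon d/\|\lambda'\|$.
\hfill$\Box$

\bigskip

The next lemma passes from local agreement of two curves to agreement of their arc lengths. It is the only step of the upper bound that uses branch separation.

\begin{lemma}
\label{lm:glue}
Let $\gamma$ and $\tg$ be candidate curves at Hausdorff distance at most $4\delta$. Suppose that $\delta\ll\theta$ and $\theta^2\leq\varepsilon\ll\delta$.
\begin{enumerate}
\item[\rm(a)] After reversing $\tg$ if necessary, corresponding ends of the curves are within $2\theta$ of each other.
\item[\rm(b)] Let $C_2\geq20$ be a constant. Suppose that each $t\in[C_2\theta,L-C_2\theta]$ admits a parameter $\tilde t$ and a sign such that
\begin{equation}
\tg(\tilde t)=\gamma(t)+O(\varepsilon),\qquad
\dot{\tg}(\tilde t)=\pm\dot\gamma(t)+O(\varepsilon/\theta).
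\label{eq:shadow}
\end{equation}
Suppose also that $s_0\geq C\varepsilon$ for a sufficiently large $C$. If $\gamma(t^*)$ is clear and $\|Y-\gamma(t^*)\|\leq\delta$, then every minimizer $Z$ of $\|Y-\tg(\cdot)\|$ satisfies $Z=t^*+O(\varepsilon/\theta)$.
\end{enumerate}
\end{lemma}

\subparagraph{Proof}
Let $x$ be an end of $\tg$ and $v$ the unit tangent that points from $x$ into the curve. By (\ref{eq:chord}), every point $x'$ of $\tg$ within $2\theta$ of $x$ satisfies $\langle x'-x,v\rangle=\|x'-x\|+O(\theta^2)$. Choose $t$ with $\|\gamma(t)-x\|\leq4\delta$. If $\theta\leq t\leq L-\theta$, then both points $\gamma(t\pm\theta)$ are at distance $\theta+o(\theta)$ from $x$ and within $4\delta$ of $\tg$. Both then satisfy $\langle\gamma(t\pm\theta)-x,v\rangle=\theta+o(\theta)$. This is impossible, because $\gamma(t+\theta)+\gamma(t-\theta)-2x=O(\delta+\theta^2)$. So $x$ is within $2\theta$ of an end of $\gamma$. The two ends of each curve are at least $c$ apart, and (a) follows.

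For (b), let $t_j=(C_2+j)\theta$, $j=0,\ldots,j_*$, run through $[C_2\theta,L-C_2\theta]$. By (a) and (\ref{eq:chord}), each $\gamma(t_j)$ is at least $4\theta$ from the ends of $\tg$. Using the sign attached to $t_j$, Taylor's theorem gives
\[
\tg(\tilde t_j\pm\theta)=\gamma(t_{j+1})+O(\varepsilon)=\tg(\tilde t_{j+1})+O(\varepsilon).
\]
Since $s_0\geq C\varepsilon$, (\ref{eq:chord}) yields $\tilde t_{j+1}=\tilde t_j\pm\theta+O(\varepsilon)$. Tangents change by $O(\theta)$ in one step, so the sign is the same for all $j$. Applying (\ref{eq:chord}) at the ends gives $\tilde t_0=O(\theta)$ and $\tilde t_{j_*}=\tilde L-O(\theta)$. The sign is therefore positive. Summing over $O(1/\theta)$ steps, and using $\theta\leq\varepsilon/\theta$, we obtain $\tilde t_j=t_j+O(\varepsilon/\theta)$ and $\tilde L=L+O(\varepsilon/\theta)$.

Finally, $\|\tg(Z)-\gamma(t^*)\|\leq6\delta$. If $Z\in[\tilde t_j,\tilde t_{j+1}]$, put $t=t_j+Z-\tilde t_j$. Then $\gamma(t)=\tg(Z)+O(\varepsilon)$ is within $7\delta$ of the clear point $\gamma(t^*)$, so $t=t^*+O(\delta)$ and the claim follows. If $Z$ lies in no such interval, it is within $O(\theta)$ of an end. By (a) and (\ref{eq:chord}), $t^*$ is then within $O(\theta)$ of the corresponding end.
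\hfill$\Box$

\subsection{Probability Structure}

Fix a $1/m$-net of orthonormal frames of $\Re^k$, of size polynomial in $m$, and put $K=1600q$.

\begin{defn}[window]
Choose a frame from the net, an origin whose coordinates in that frame belong to $m^{-1}\mathbb Z^k\cap[-2,2]^k$, and a radius $R\in\{\omega,K\omega,\ldots,K^{2q}\omega\}$. In the resulting coordinates $(u,y)\in\Re\times\Re^{k-1}$, the {\em window}\/ is the cylinder $\{0\leq u\leq h,\ \|y\|\leq4R\}$. It is {\em regular}\/ for a candidate if the curve meets it in exactly $r$ strands $y=y_i(u)$, $0\leq u\leq h$, where $1\leq r\leq q$, $\|y_i\|\leq R$, and $\|y_i'\|\leq1$. We then write $d_i=\max_u\|y_i(u)\|$.
\end{defn}

In a regular window, bounded curvature implies
\begin{equation}
\|y_i''\|\leq C,\qquad\|y_i'\|\leq C(d_i+\rho)/h.
\label{eq:slope}
\end{equation}
Our aim is to estimate $\prod_id_i$ within a constant factor.

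Let $\varphi$ be a smooth even probability density with compact support in $(-1/2,1/2)$. Let $\chi\geq0$ be smooth, equal to $1$ on $\{\|y\|\leq2\}$, and supported in $\{\|y\|\leq3\}$. Fix a finite set $\mathcal V$ of unit vectors in $\Re^{k-1}$ such that, for any $q$ vectors $v_i$, some $v\in\mathcal V$ satisfies $|v^\top v_i|\geq c\|v_i\|$ for all $i$. Any sufficiently fine net of the sphere will do. For $v\in\mathcal V$ and $u_b=b\omega$, $b=1,\ldots,N=\lfloor h/\omega\rfloor-1$, define
\[
g_{bj}(u,y)=\frac1\omega\,\varphi\left(\frac{u-u_b}{\omega}\right)\chi(y/R)\,(v^\top y)^j,
\qquad M_{bj}=\int g_{bj}\,dF.
\]

By Newton's identities, there are constants $c_{j_1\cdots j_r}$ such that
\begin{equation}
P_r(M):=\sum_{j_1+\cdots+j_r=r}c_{j_1\cdots j_r}M_{j_1}\cdots M_{j_r}=w^r\prod_{i=1}^r\zeta_i
\quad\mbox{if}\quad M_j=w\sum_{i=1}^r\zeta_i^j.
\label{eq:newton}
\end{equation}
Here the $j_l$ are nonnegative, and we have padded each product of power sums with factors $r^{-1}\sum_i\zeta_i^0=1$. For example, $P_2=M_1^2/2-M_0M_2/4$.

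Split the nonreference auxiliary vertices into $q$ nearly equal groups, and let $\hat M^l_{bj}$ be the average of $\hat g_{bj}$ over group $l$. Let $\hat P_{rb}$ result from substituting $\hat M^l_{bj_l}$ for the $l$th factor of each term of $P_r$. The statistics of the window are
\[
\bar M=\frac1N\sum_{b=1}^N\hat M^1_{b0},\qquad
S_r=\max_{v\in\mathcal V}\ \max_{b_1\leq b_2}\left|\frac1N\sum_{b=b_1}^{b_2}\hat P_{rb}\right|
\quad(1\leq r\leq q).
\]
Multiplying within short blocks keeps the bias small, and averaging over the window then reduces the variance.

\begin{lemma}
\label{lm:product}
There is a constant $C_1\geq1$ such that, with high probability, every window that is regular for the true candidate satisfies
\begin{eqnarray}
|\bar M-rf(0,0)|&\leq&1/\log m,\label{eq:mass}\\
S_r&\leq&C_1\prod_{i=1}^r(d_i+\rho),\label{eq:up}\\
S_r&\geq&C_1^{-1}\prod_{i=1}^rd_i\qquad\mbox{if }\min_id_i\geq C_1\rho,\label{eq:down}
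\end{eqnarray}
where $r$ is its number of strands and $f$ is expressed in the window's coordinates.
\end{lemma}

\subparagraph{Proof}
Put $D=\rho+\max_id_i\leq C\omega$ and $w_b=f(u_b,0)$. Let $\cE=\rho^{r-1}D$ if $r\geq2$ and $\cE=\rho$ if $r=1$. We will show that, simultaneously for all regular windows and all $v,b_1,b_2$,
\begin{equation}
\frac1N\sum_{b=b_1}^{b_2}\hat P_{rb}
=\frac1N\sum_{b=b_1}^{b_2}w_b^r\prod_{i=1}^rv^\top y_i(u_b)+O(\cE).
\label{eq:expand}
\end{equation}

{\em Bias.} Within block $b$, (\ref{eq:slope}) shows that each strand has density $w_b+O(\omega+D^2/\rho)=w_b+O(\omega^2/\rho)$ with respect to $du$. It also shows that $(v^\top y_i)^j$ has second derivative $O(D^j/\rho)$. Since $\varphi$ is even,
\begin{equation}
M_{bj}=w_b\sum_i\left(v^\top y_i(u_b)\right)^j+O(D^j\omega^2/\rho).
\label{eq:moments}
\end{equation}
By (\ref{eq:newton}), $P_r(M_b)$ differs from the $b$th summand on the right of (\ref{eq:expand}) by $O(D^r\omega^2/\rho)$. This is at most $C\cE(\omega/\rho)^{\max(r,2)}\omega$, which is $O(\cE)$ by (\ref{eq:scales}). Lemma~\ref{lm:debias}, with $\kappa=C\omega^{j-1}$, gives $E\hat M^l_{bj}=M_{bj}+O(\omega^j\sigma)$. The groups are independent, so $E\hat P_{rb}=P_r(M_b)+O(\omega^r\sigma)$. Again by (\ref{eq:scales}), $\omega^r\sigma\leq\rho^r\leq\cE$.

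{\em Fluctuation.} If $\hat g_{bj}\neq0$, then $Y^0$ lies in the support of $g_{bj}$. This happens for at most one $b$, and it forces $x$ to lie on a strand with $|u-u_b|\leq\omega$. Let $e=\max_l\|e^l\|$. In $\hat g_{bj}$, a derivative that falls on $(v^\top y)^j$ replaces a factor of magnitude at most $D+e$ by one of magnitude at most $2e$. A derivative that falls on a cutoff contributes $O(e/\omega)=O(1)$. Hence $|\hat g_{bj}|\leq C\omega^{-1}(D+e)^j$. With $\bar D=D+\sigma$, (\ref{eq:errors}) gives
\[
|\hat g_{bj}|\leq C\omega^{-1}(\bar D\log m)^j,\qquad
E|\hat g_{bj}|\leq C\bar D^j,\qquad
E\hat g_{bj}^2\leq C\bar D^{2j}/\omega.
\]
As $m\omega\geq m^{1/2}$, Bernstein's inequality shows that, with high probability, all $|\hat M^l_{bj}|\leq C\bar D^j$ and all $|\hat M^1_{b0}-E\hat M^1_{b0}|\leq m^{-1/5}$. Together with (\ref{eq:moments}), the second bound proves (\ref{eq:mass}).

In each term of $\hat P_{rb}$, replace the factors by their expectations one at a time. At step $l$, condition on the other groups. The resulting change in the left side of (\ref{eq:expand}) is a centered average, over group $l$, of independent copies of
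\[
\frac1N\sum_{b=b_1}^{b_2}c_b\,\hat g_{bj_l},\qquad|c_b|\leq C\bar D^{r-j_l}.
\]
At most one summand is nonzero. This variable is therefore bounded by $C\bar D^r(\log m)^q/h$ and has second moment at most $C\bar D^{2r}/h$. Bernstein's inequality, a union bound over polynomially many choices, and (\ref{eq:balance}) bound the total change by
\[
C\bar D^r\left(\frac{\log m}{mh}\right)^{1/2}=C\bar D^r(\rho/\sigma)^q.
\]
If $D\leq\sigma$, this is at most $C\rho^r\leq C\cE$. If $D>\sigma$ and $r\geq2$, it is at most $C\cE(\omega/\sigma)^{r-1}\rho/\sigma$. If $r=1$, it is at most $C\cE(\omega/\sigma)\rho/\sigma$. By (\ref{eq:scales}), this proves (\ref{eq:expand}).

{\em Conclusion.} We have
\begin{equation}
\cE\leq\frac{\rho}{\rho+\min_id_i}\prod_i(d_i+\rho),
\label{eq:relative}
\end{equation}
so (\ref{eq:up}) follows from (\ref{eq:expand}). Now suppose that $\min_id_i/\rho$ exceeds a large constant. Each $y_i$ is within $C\rho$ of an affine function. By Lemma~\ref{lm:affine}, some $u^*\in[h/4,3h/4]$ satisfies $\|y_i(u^*)\|\geq cd_i$ for all $i$. Choose $v\in\mathcal V$ for these vectors. By (\ref{eq:slope}), each $v^\top y_i$ has constant sign and magnitude at least $c'd_i$ on an interval of length $c'h$ about $u^*$. For the blocks in that interval, the main term of (\ref{eq:expand}) has magnitude at least $c''\prod_id_i$. By (\ref{eq:relative}), it dominates the error if $C_1$ is large. This proves (\ref{eq:down}).
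\hfill$\Box$

\subsection{Convergence of Arc Lengths}
\label{estimator}

The estimator is defined as follows.
\begin{enumerate}
\item Choose any candidate $(\tg,\tilde f)$ whose curve is within Hausdorff distance $2\delta$ of the nonreference auxiliary points $Y_i^0$, and which satisfies (\ref{eq:mass})--(\ref{eq:down}) in every window that is regular for it.
\item For each community vertex, let $Z_i$ minimize $\|Y_i^0-\tg(\cdot)\|$. If any step is impossible, set all $Z_i=0$.
\item Obtain $\tilde T_1$ from $T^*$ by substituting $Z_i$ for $t_i$.
\end{enumerate}
Because $\A$ takes finitely many values, these choices raise no question of measurability.

\begin{theorem}
\label{thm:upper}
There is a constant $C$ such that, if $s_0\geq C\rho_m(q)$, then the following holds with high probability over $\cC(s_0)$. After reversing $\tg$ if necessary,
\[
|Z_i-t_i|\leq C\rho_m(q)^{1/2}
\]
for every community vertex whose position is clear.
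\end{theorem}

\subparagraph{Proof}
Since $m\delta\gg\log m$, with high probability every arc of length $\delta$ contains a nonreference auxiliary position. By (\ref{eq:errors}) and Lemma~\ref{lm:product}, the true candidate then qualifies in step~1. Thus $\tg$ exists and is within Hausdorff distance $4\delta$ of $\gamma$. It suffices to verify (\ref{eq:shadow}) with $\theta=h$ and $\varepsilon=\rho$.

Put $H=10qh$ and fix $t\in[C_2h,L-C_2h]$. By Lemma~\ref{lm:glue}(a) and (\ref{eq:chord}), we can choose $C_2$ so large that no end of either curve is within $10H$ of $\gamma(t)$.

{\em A common regular window.} Choose a frame whose first vector is within $1/m$ of $\dot\gamma(t)$, and center the coordinates at the lattice point nearest to $\gamma(t)$. At most $2q$ branches of the two curves meet the ball of radius $2H$ about $\gamma(t)$. On each, take an arc of length $10H$ centered at a point in the ball. This arc contains the part of the branch that lies in the ball, and it stays within $C\rho$ of a tangent line $\Lambda$. Let $D_\Lambda$ be the maximum over $|u|\leq H$ of the distance from $(u,0)$ to $\Lambda$. There are $2q+1$ available radii, so we can choose $R$ such that no $D_\Lambda$ lies in $(R/4,KR/4]$.

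If $D_\Lambda\leq R/4$, then $\Lambda$ makes an angle $O(R/H)=o(1)$ with the axis. The arc is then a graph over $[-H,H]$, with $\|y\|\leq R/3$ and slope $o(1)$. If $D_\Lambda>KR/4$, then by Lemma~\ref{lm:affine} the values of $u$ for which $(u,0)$ is within $5R$ of $\Lambda$ form an interval of length at most $160H/K=h$. After these intervals are removed from $[-H,H]$, an interval of length at least $18qh/(2q+1)>2h$ remains.

Place a window of radius $R$ over that interval. This window, and each transverse lattice translate of it by at most $R/2$, contains a full strand of every arc of the first kind and misses every arc of the second kind. The arc through $\gamma(t)$ is of the first kind, and in the untranslated window its strand has $d_1\leq C\rho$. By the Hausdorff bound, $\tg$ also has an arc of the first kind. Hence all of these windows are regular for both curves, with $r$ and $\tilde r$ strands respectively.

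{\em The numbers of strands agree.} By (\ref{eq:mass}), uniformly in $t$,
\[
\tilde f(\gamma(t))/f(\gamma(t))=r/\tilde r+o(1).
\]
The left side is continuous in $t$, and $r/\tilde r$ belongs to a fixed finite set. Therefore $r/\tilde r$ does not depend on $t$. At $t=C_2h$ the window is within $O(h)$ of an end of each curve, so $r=\tilde r=1$ by (C2). Thus $r=\tilde r$ for all $t$.

{\em Some strand of $\tg$ is near the axis.} Let $\eta\geq C_1\rho$ be a large constant multiple of $\rho$, rounded up to a multiple of $1/m$. Suppose that every strand of $\tg$ has $\tilde d_i\geq\eta$. Translate the window by $3j\eta$, $j=0,\ldots,q$, along the second frame vector. A strand can stay within $\eta$ of at most one of these $q+1$ axes. So there is a translate, indicated by primes, in which every strand of $\gamma$ has $d_i'\geq\eta$. By the triangle inequality,
\[
d_i+\eta\leq(3q+2)d_i',\qquad\tilde d_i'+\rho\leq(3q+2)\tilde d_i.
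\]
Both candidates satisfy (\ref{eq:up}) and (\ref{eq:down}) with the same statistics. Consequently,
\[
\prod_i(d_i+\eta)\lesssim S_r'\lesssim\prod_i(\tilde d_i'+\rho)
\lesssim\prod_i\tilde d_i\lesssim S_r\lesssim\prod_i(d_i+\rho),
\]
where $\lesssim$ hides constants that do not depend on $\eta$. It follows that $d_1+\eta\leq C(d_1+\rho)\leq C'\rho$, which is false if $\eta/\rho$ is large.

Some strand of $\tg$ therefore has $\tilde d_i=O(\rho)$. By (\ref{eq:slope}) and bounded curvature, its graph has slope $O(h)$ and height $O(\rho)$ throughout $[-H,H]$. Its point over $u=0$ satisfies (\ref{eq:shadow}), and Lemma~\ref{lm:glue} completes the proof.
\hfill$\Box$

\section{Power Comparison of Restricted Tests}
\label{power}

We can now say exactly when the power comparison of \cite{TGTP} can be made uniform in the curve. As there, the community sizes remain fixed while $m\to\infty$.

\begin{theorem}
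\label{thm:power}
Let $k\geq3$ and $q\geq2$, and let $B$ be sufficiently large in terms of $k$ and $q$. There are constants $0<c<C$ with the following properties.
\begin{enumerate}
\item[\rm(a)] Suppose that $s_0\geq C\rho_m(q)$. Along any sequence of models in $\cC(s_0)$ with clear communities, $\tilde T_1-T_1\to0$ in probability. If $T^*$ has a continuous limiting distribution, then
\[
\sup_x\left|P(\tilde T_1\geq x)-P(T_1\geq x)\right|\to0.
\]
\item[\rm(b)] Suppose that $s_0\leq c\rho_m(q)$, and let $\alpha\in(0,1)$. There are fixed community sizes, a null model $P_0$, and alternatives $P_1,\ldots,P_N$, all in $\cC(s_0)$ with clear communities, for which the following holds. A test based on $T_1$ with a fixed critical value rejects with probability at most $\alpha+o(1)$ under $P_0$ and with probability $1-o(1)$ under every alternative. In contrast, every test $\phi$ based on $\A$ satisfies
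\[
\min_{1\leq l\leq N}E_l\phi\leq E_0\phi+o(1).
\]
\end{enumerate}
\end{theorem}

\subparagraph{Proof}
Reversing the curve does not change $\tilde T_1$. By Theorem~\ref{thm:upper} and (\ref{eq:oracle}), both $\tilde T_1-T^*$ and $T_1-T^*$ tend to zero in probability. Part (a) follows from the theorems of Slutsky and P\'olya.

For (b), use the polygonal braids of Example~1 with $\beta=c_1\rho_m(q)$. Let $\mu_2$ be uniform on $I_2$. Let $\mu_1$ be the mixture of the uniform distributions on $I_1$ and $I_3$ whose mean coordinate on $\gamma_0$ equals that of $\mu_2$. Such a mixture exists by (W). The null hypothesis then holds under $P_0$, and all community positions are clear.

On every $\gamma_l$ with $l\geq1$, the support of $\mu_1$ precedes $I_2$ by at least a constant $\Delta>0$. Hence the Fr\'echet means differ by at least $\Delta$, and $T^*\geq\Delta$ surely. Under $P_0$, Chebyshev's inequality gives
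\[
P_0(T^*\geq\Delta/4)\leq16B^2(1/s_1+1/s_2)/\Delta^2,
\]
which is at most $\alpha$ for suitable fixed $s_1,s_2$. By (\ref{eq:oracle}), the test $\{T_1\geq\Delta/2\}$ behaves as claimed. The bound on $\phi$ follows from Theorem~\ref{thm:lower}.
\hfill$\Box$

\bigskip

The proof of Theorem~\ref{thm:lower} reveals the exact positions of the community vertices. The loss of power in (b) is therefore due entirely to ignorance of the curve. Knowing the rotation, the sampling density, or the null distribution would not help.

\section{Irregular Sampling Densities}
\label{rough}

Condition (C3) makes neighboring branches nearly equally populated, and (\ref{eq:newton}) relies on this. Let $\cC^+(s_0)$ be the larger class in which (C3) is replaced by $1/B\leq\nu\leq B$. Separation far below the noise level still suffices in this class. However, unequal weights permit better concealed exchanges of strands.

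\begin{theorem}
\label{thm:rough}
Replace $\cC(s_0)$ by $\cC^+(s_0)$, with $k,q,B$ as in Theorem~\ref{thm:power}.
\begin{enumerate}
\item[\rm(a)] Fix $a\in(0,1/(8q))$. If $s_0\geq Cm^{-1/2-1/(8q)+a}$, where $C$ may depend on $a$, then the conclusion of Theorem~\ref{thm:power}(a) holds for a suitable learnt statistic.
\item[\rm(b)] If $s_0\leq c\rho_m(p)$ with $p=\max(q,2q-3)$, then the conclusion of Theorem~\ref{thm:power}(b) holds.
\end{enumerate}
\end{theorem}

Thus the critical separation is $m^{-1/2-\Theta(1/q)}$. For $q\geq4$ we have $\rho_m(2q-3)\gg\rho_m(q)$, so Theorem~\ref{thm:upper} is false without (C3).

\subparagraph{Proof}
(a) Use Section~\ref{graph} with the present $a$ and with candidates derived from $\cC^+(s_0)$. Lemmas~\ref{lm:ase}--\ref{lm:glue} do not use the Lipschitz condition. Let $\chi$ now be a cutoff on $\Re^k$, and consider the functions
\[
g(x)=\chi\left(\frac{x-x_0}{\omega}\right)\prod_{i=1}^q\frac{\mathrm{dist}(x,\Lambda_i)^2}{\omega^2}.
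\]
Here $x_0$ and the lines $\Lambda_i$ range over $1/m$-nets of polynomial size, and each $\Lambda_i$ passes within $4\omega$ of $x_0$. We have $|\hat g|\leq C$ and $E\hat g^2\leq C\omega$. By Lemma~\ref{lm:debias} and Bernstein's inequality, with high probability every sample average of $\hat g$ is within $\omega m^{-1/4}$ of $\int g\,dF$. Choose a candidate $\tilde F$ that has this property and satisfies the Hausdorff condition of Section~\ref{estimator}. Define $Z_i$ and $\tilde T_1$ as before.

Fix $t\in[C_2\omega,L-C_2\omega]$ with $C_2$ large, and take $x_0$ nearest to $\gamma(t)$. Between $1$ and $q$ branches of $\tg$ meet the ball of radius $3\omega$ about $x_0$. Choose lines $\Lambda_i$ that approximate them within $C\omega^2$ along arcs of length $20\omega$ centered in the ball, repeating a line if necessary. Then $\int g\,d\tilde F\leq C\omega^3$, and hence $\int g\,dF\leq C\omega m^{-1/4}$.

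Let $D_i$ be the maximum distance from $\gamma([t-\omega,t+\omega])$ to $\Lambda_i$. Unless some $D_i$ is $O(\omega^2)$, Lemma~\ref{lm:affine} shows that the distance to every $\Lambda_i$ is at least $cD_i$ on half of this arc. In that case $\int g\,dF\geq c\omega\prod_i(D_i/\omega)^2$. In either case, $\min_iD_i\leq C\varepsilon$ with $\varepsilon=\omega m^{-1/(8q)}$. The corresponding line makes an angle $O(\varepsilon/\omega)$ with $\dot\gamma(t)$, so its branch of $\tg$ satisfies (\ref{eq:shadow}) with $\theta=\omega$. Lemma~\ref{lm:glue} gives $Z_i=t_i+O(m^{-1/(8q)})$, and (a) follows as before.

(b) Only $q\geq4$ is new. By Theorem~\ref{thm:lower} and the proof of Theorem~\ref{thm:power}(b), it suffices to find braids that agree to order $2q-3$ and admit property (W). We use the classical theorem on Gauss quadrature \cite{Gautschi}: positive measures with exactly $r$ real atoms correspond bijectively to moment vectors $(m_0,\ldots,m_{2r-1})$ for which $[m_{i+j}]_{i,j=0}^{r-1}$ is positive definite. This set is open and convex, and the ordered atoms and their weights are smooth functions on it.

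Let $\pi$ have $q-1$ real atoms and total mass $1-1/q$. Change its moment of order $2q-3$ slightly, keeping the lower moments fixed, to obtain $\pi'$. The nonzero measure $\pi-\pi'$ annihilates polynomials of degree at most $2q-4$, so it has at least $2q-2$ atoms. Thus $\pi$ and $\pi'$ share no atom. Choose a real $z$ strictly between their smallest atoms. Because the change was slight, all other atoms lie to the right of $z$.

Start both braids from $\pi$ together with an extra atom of mass $1/q$ at $z+\mathrm{i}$. Perform four moves, pausing smoothly between them.
\begin{enumerate}
\item In the second braid, deform $\pi$ into $\pi'$ by varying the moment of order $2q-3$.
\item In both braids, lower the extra atom vertically to $z$.
\item Both cross-sections now have $q$ real atoms. Deform the second into the first by interpolating their moments of orders $0,\ldots,2q-1$ linearly.
\item In both braids, raise the atom at $z$ to $z+\mathrm{i}$.
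\end{enumerate}
Moments of order at most $2q-4$ agree throughout, and the first braid induces the identity. Before move~3, the extra atom is leftmost in one braid and second from the left in the other. Move~3 preserves order, so the second braid transposes two strands.

Join the right ports of these two strands by a loop. Attach a tail to one of their left ports, and connect the remaining strands in series to the other. Every $\gamma_l$ is a single arc, and the transposition reverses the loop. Taking $I_1$ in the tail and $I_2,I_3$ in the loop gives (W).
\hfill$\Box$

\section{Discussion}
\label{discuss}

The branch separation required in \cite{TGTP,TP} can be reduced by a power of $m$, and Theorem~\ref{thm:power} identifies the limit of that reduction. Equation (\ref{eq:balance}) explains the limit. Bounded curvature forces a twist of width $\rho$ to involve about $m\rho^{1/2}$ vertices. Each carries information $(m\rho^2)^q$ about the twist, and $\log m$ is the price of not knowing where the twist is. As $q$ increases, the exponent in (\ref{eq:rho}) decreases to $1/2$. The exponent required by a tube argument is thus suboptimal for each $q$, although no larger exponent works for all $q$.

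Several questions remain. Our estimator uses $k$, $q$, and $B$, and it searches over curves; we have not given an efficient algorithm. For irregular densities, the two exponents in Theorem~\ref{thm:rough} do not match. The lower bound needs three latent dimensions, because strands in a plane cannot be exchanged without meeting. Finally, we have treated only dense graphs and curves with isolated ends. Sparse graphs, and higher-dimensional submanifolds with nearly touching sheets, will require further arguments.

\begin{thebibliography}{99}

\bibitem{ABL} E.~Aamari, C.~Berenfeld, and C.~Levrard. Optimal reach estimation and metric learning. {\em Annals of Statistics}, 51, 2023.

\bibitem{AY} B.~Aragam and R.~Yang. Uniform consistency in nonparametric mixture models. arXiv:2108.14003, 2021.

\bibitem{AC} E.~Arias-Castro and P.~A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478, 2020.

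\bibitem{survey} A.~Athreya et al. Statistical inference on random dot product graphs: a survey. {\em Journal of Machine Learning Research}, 18, 2018.

\bibitem{LSM} A.~Athreya, M.~Tang, Y.~Park, and C.~E. Priebe. On estimation and inference in latent structure random graphs. {\em Statistical Science}, 36, 2021.

\bibitem{BSLT} M.~Bernstein, V.~de~Silva, J.~C. Langford, and J.~B. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, 2000.

\bibitem{Gautschi} W.~Gautschi. {\em Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.

\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. {\em Annals of Statistics}, 46, 2018.

\bibitem{HMLM} S.~Hundrieser, T.~Manole, D.~Litskevich, and A.~Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.

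\bibitem{KL} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. {\em Annals of Statistics}, 43, 2015.

\bibitem{oos} K.~Levin, F.~Roosta, M.~Tang, M.~W. Mahoney, and C.~E. Priebe. Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. {\em Journal of Machine Learning Research}, 22, 2021.

\bibitem{LK} P.~Lo and Y.~Khoo. Method of moments for estimation of noisy curves. arXiv:2410.23220, 2024.

\bibitem{isomap} J.~B. Tenenbaum, V.~de~Silva, and J.~C. Langford. A global geometric framework for nonlinear dimensionality reduction. {\em Science}, 290, 2000.

\bibitem{TGTP} M.~W. Trosset, M.~Gao, M.~Tang, and C.~E. Priebe. Learning 1-dimensional submanifolds for subsequent inference on random dot product graphs. arXiv:2004.07348, 2020.

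\bibitem{TP} M.~W. Trosset and C.~E. Priebe. Learning submanifolds for subsequent inference on random dot product graphs, Part 1: Theory. arXiv:2609.19357, 2026.

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Annals of Statistics}, 48, 2020.

\bibitem{YL} H.~Yan and K.~Levin. Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942, 2023.

\bibitem{YS} S.~J. Young and E.~R. Scheinerman. Random dot product graph models for social networks. In {\em Algorithms and Models for the Web-Graph}. Springer, 2007.

\end{thebibliography}

\end{document}
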